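\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cost}{\operatorname{cost}}


\begin{document}
\title{Polynomial-Time Reconstruction of Sparse Trigonometric Polynomials from Linearly Many Weil Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu showed that an $M$-sparse trigonometric polynomial in $d$ variables can be reconstructed from its values at the Weil points $(j,j^2,\ldots,j^d)/p$ once the prime $p$ exceeds roughly $(2dM)^2$. We remove the square. A deterministic polynomial-time algorithm reconstructs every $M$-sparse trigonometric polynomial of degree less than $p/2$, with arbitrary complex coefficients, from \emph{any} $2dM$ Weil points. With $2s$ further points it also corrects $s$ arbitrary errors. In general no decoder can save more than $d-1$ of these samples. For fixed degree and $D$ possible frequencies the count is $O(M\log D)$. For $d=2$ the algorithm decodes chirp sensing codes and Alltop radar up to sparsity $p/4$, whereas Basis Pursuit fails at sparsity $8\sqrt p+6$. The samples must be accurate to polynomially many bits, and we show that this cannot be avoided in general. The algorithm is a nested $p$-adic form of Prony's method.
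\end{abstract}

\section{Introduction}

This paper is about recovering a sparse trigonometric polynomial from its values at the Weil points. Write $\Pi_q^d$ for the space of functions
$$
f(x)=\sum_{k\in[-q,q]^d\cap\Z^d}c_k\exp(2\pi i\,k\cdot x),\qquad c_k\in\C,
$$
and $D:=(2q+1)^d$ for its dimension. The support of $f$ is $T:=\{k:c_k\ne0\}$, and $\Pi_q^d(M)$ is the set of $f$ with $|T|\le M$, where $M\ge1$. Throughout, $p\ge\max\{5,2q+1\}$ is a prime and $\zeta:=\exp(2\pi i/p)$. The set $X$ of \emph{Weil points} consists of
$$
x_j=(j,j^2,\ldots,j^d)/p \bmod 1,\qquad j\in\F_p .
$$
Frequencies may be regarded as elements of $\F_p^d$, and the samples are
\begin{equation}\label{eq:samples}
f(x_j)=\sum_{k\in T}c_k\,\zeta^{k_1j+k_2j^2+\cdots+k_dj^d}=:(\mathcal F_Xc)_j .
\end{equation}

With high probability, $O(M\log D)$ random points suffice to recover a given $f\in\Pi_q^d(M)$ by Basis Pursuit (BP) \cite{rauhut}. For the Weil points, Weil's estimate for exponential sums gives the following guarantee for BP and for Orthogonal Matching Pursuit (OMP).

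\begin{thm}\cite{xu}\label{th:xu}
If $p\ge(d-1)^2(2M-1)^2+1$, then OMP and BP recover every $f\in\Pi_q^d(M)$ from its values on $X$.
\end{thm}

The bound is quadratic in $M$, although the experiments in \cite{xu} show the Weil points performing like random ones. To our knowledge, no polynomial-time decoder for $\mathcal F_X$ was known to recover all signals beyond sparsity $O(\sqrt p)$. This includes the case $d=2$, $p=2q+1$, where $\mathcal F_X$ is the chirp matrix of \cite{chirp}.

Our aim is to give such a decoder, and to make it work essentially as far as the samples determine the signal. The main result, Theorem \ref{th:main}, reconstructs every $f\in\Pi_q^d(M)$ from any
$$
N\ \ge\ 2dM+2s
$$
Weil points, of which $s$ may carry arbitrary wrong values. For fixed $q$ and $s=0$, one can therefore take $p=O(M\log D)$ in place of $p=O((M\log D)^2)$. The running time is polynomial in $p$ and the precision, even when $D$ is exponentially large. Like Prony's method, which is the case $d=1$, the decoder needs samples of high precision.

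The paper is arranged as follows. Section 2 contains the core of the work, a decoder for $p$-adic coefficients. There the $d$ coordinates of a frequency become visible on $d$ discs of different radii, so Prony's method can sort the frequencies one coordinate at a time. The difficulty is that the sizes of the resulting groups are unknown, and a constant factor lost per coordinate would cost a factor exponential in $d$. We give a recursion that loses nothing. Section 3 passes to complex coefficients by lattice reduction and discusses related work. Section 4 shows that the number of samples is optimal up to an additive $d-1$. It also shows that for large $q$ the square-root barrier is real for BP and for the restricted isometry property (RIP).

\section{Reconstruction over the $p$-adic integers}

We assume $2dM\le p$ in this section.

\subsection{Exponential series and digits}

Let $\cO:=\Z_p[\zeta]$, with the valuation $v$ normalized by $v(\zeta-1)=1$. Then $v(p)=p-1$ and the residue field is $\F_p$. For $a\in\F_p$, let $\hat a\in\Z_p$ be the lift with $\hat a^p=\hat a$. The map $a\mapsto\hat a$ is multiplicative. The Artin--Hasse series
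$$
E(t):=\exp\Big(\sum_{n\ge0}t^{p^n}/p^n\Big)
$$
has coefficients in $\Z_p$ \cite[Chapter IV]{koblitz} and agrees with $\exp(t)$ modulo $t^p$. Its reduction modulo $p$ is denoted by $\bar E$. We start from Dwork's representation of additive characters.

\begin{lem}\cite{dwork}\label{le:dwork}
There is $\gamma\in\cO$ with $v(\gamma)=1$ such that $E(\hat a\gamma)=\zeta^a$ for all $a\in\F_p$.
\end{lem}
\begin{proof}
The series $E(t)-1=t+\cdots$ has a compositional inverse over $\Z_p$. Its value at $\zeta-1$ is an element $\gamma$ with $v(\gamma)=1$ and $E(\gamma)=\zeta$. Since $\hat a^{p^n}=\hat a$, we have $E(\hat at)=E(t)^{\hat a}$, the power being defined by the binomial series. Now put $t=\gamma$.
\end{proof}

Set $E_{r,b}(x):=E(\hat b\gamma x^r)$ for $r\ge1$ and $b\in\F_p$. For $r\ge0$, let $\cE_r(m)$ be the set of series
\begin{equation}\label{eq:F}
F(x)=\sum_{k\in\F_p^r}c_k\,E_{1,k_1}(x)\cdots E_{r,k_r}(x),\qquad c_k\in\gamma\cO,
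\end{equation}
with at most $m$ nonzero coefficients. For $r=0$ these are constants. For $r=d$, Lemma \ref{le:dwork} says that $F(\hat j)$ is the sum in (\ref{eq:samples}). For $r\ge1$, grouping the terms by $k_r$ gives
\begin{equation}\label{eq:split}
F=\sum_{b\in\F_p}F_bE_{r,b},\qquad F_b\in\cE_{r-1}(m_b),\qquad \sum_bm_b\le m .
\end{equation}

For $G=\sum g_nx^n\in\cO[[x]]$ and $r\ge1$, call $r\,v(g_n)-n$ the \emph{$r$-weight} of the term $g_nx^n$. Let $v_r(G)$ be the infimum of these weights. It measures the size of $G$ on the disc of radius $|\gamma|^{-1/r}$. Clearly
$$
v_r(G+G')\ge\min\{v_r(G),v_r(G')\},\quad v_r(GG')\ge v_r(G)+v_r(G'),\quad v_{r+1}\ge v_r .
$$
Also $v_r(E_{l,b})\ge0$ for $l\le r$, so $v_r(F)\ge1$ for $F\in\cE_r(m)$.

Let $h\ge1$ and $a:=\lceil h/r\rceil$. The \emph{lift} of $Y=\sum y_nt^n\in\F_p[[t]]$ is
$$
\lambda_{r,h}(Y):=\gamma^{a}x^{ra-h}\sum_{n\ge0}\hat y_n(\gamma x^r)^n .
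$$
The monomials in $\gamma$ and $x$ that occur here are exactly those of $r$-weight $h$. So if $v_r(G)\ge h$, there is a unique $Y$ with $v_r(G-\lambda_{r,h}(Y))\ge h+1$. We call it the \emph{digit} $[G]_{r,h}$. It is additive in $G$, and
\begin{equation}\label{eq:mult}
[G\,E_{r,b}]_{r,h}=[G]_{r,h}\,\bar E(bt).
\end{equation}

The next lemma compares digits on two consecutive discs. With $r$ understood, put
$$
L_H(h):=H-h-\lceil h/r\rceil .
$$
This is strictly decreasing in $h$, and $L_{H+1}(h)=L_H(h)+1$. The \emph{length} of a polynomial is $\ell(\Delta):=\deg\Delta+1$, with $\ell(0):=0$. A congruence modulo $t^L$ with $L\le0$ is vacuous.

\begin{lem}\label{le:compare}
Let $r,h,H\ge1$.
\begin{enumerate}
\item[(a)] If $v_r(G)\ge h$ and $v_{r+1}(G)\ge H$, then $[G]_{r,h}\equiv0\bmod t^{L_H(h)}$. Moreover, $\Delta:=[G]_{r+1,H}$ is a polynomial and $v_r(\lambda_{r+1,H}(\Delta))\ge h$.
\item[(b)] If $Y\equiv0\bmod t^{L_H(h)}$, then $v_{r+1}(\lambda_{r,h}(Y))\ge H$.
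\item[(c)] If $\Delta\ne0$ is a polynomial and $g=v_r(\lambda_{r+1,H}(\Delta))$, then $\ell(\Delta)\le L_H(g)+1$.
\end{enumerate}
\end{lem}
\begin{proof}
The $(r+1)$-weight of a term is its $r$-weight plus the valuation of its coefficient. So the term of $r$-weight $h$ that corresponds to $t^n$ has $(r+1)$-weight $h+\lceil h/r\rceil+n$. This is at least $H$ exactly when $n\ge L_H(h)$, which proves (b) and the first claim of (a). Each nonzero term of $\lambda_{r+1,H}(\Delta)$ in (a) has the same degree and valuation as a term of $G$. Its $r$-weight is thus at least $h$, and its valuation is at most $H-h$. This proves the rest of (a).

In (c), the value $g$ is attained by the top term, a unit times $\gamma^ax^n$, with $(r+1)a-n=H$ and $ra-n=g$. Then
$$
\ell(\Delta)-1=a-\Big\lceil\frac H{r+1}\Big\rceil=\Big\lfloor\frac n{r+1}\Big\rfloor\le\Big\lfloor\frac nr\Big\rfloor=a-\Big\lceil\frac gr\Big\rceil=L_H(g).\qedhere
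$$
\end{proof}

\subsection{Prony's method with erasures}

A \emph{pattern} is a family $\bD=(\Delta_b)_{b\in\F_p}$ of polynomials in $\F_p[t]$. Given integers $e_b\ge0$, define
$$
\Sigma(\bD):=\sum_b\Delta_b(t)\bar E(bt),\qquad
\cost(\bD):=\sum_b\max\{e_b,\ 2\ell(\Delta_b)-e_b\}.
$$
As in decoding with errors and erasures, the first $e_b$ coefficients of $\Delta_b$ cost one unit each, and further ones cost two.

\begin{lem}\label{le:prony}
\begin{enumerate}
\item[(a)] Let $\bD\ne\bD'$ have cost at most $p$, and let $\Sigma(\bD)\equiv\Sigma(\bD')\bmod t^L$. Then $2(L+1)\le\cost(\bD)+\cost(\bD')$.
\item[(b)] Given $0\le L\le p$ and $Y\bmod t^L$, at most one pattern satisfies $\cost(\bD)\le L$ and $\Sigma(\bD)\equiv Y\bmod t^L$. One can find it, or decide that there is none, in time polynomial in $p$.
\end{enumerate}
\end{lem}
\begin{proof}
Consider a pattern with $\Delta_b=\sum_l\delta_{b,l}t^l$ and total length $n:=\sum_b\ell(\Delta_b)\le p$. Put
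$$
R(z):=\sum_{b,l}\frac{l!\,\delta_{b,l}}{(z-b)^{l+1}}\in\F_p(z),
$$
and write $\Sigma(\bD)=\sum y_mt^m$. For $m<p$, the coefficient of $z^{-m-1}$ in the expansion of $R$ at infinity is $\sum_{b,l}\delta_{b,l}\,l!\binom ml b^{m-l}=m!\,y_m$. If $n>0$, then $R\ne0$ and its denominator has degree $n$. So $R$ vanishes at infinity to order at most $n$, and $y_m\ne0$ for some $m<n$.

Apply this to $\bD-\bD'$. Its total length is at most
$$
\sum_b\max\{\ell(\Delta_b),\ell(\Delta_b')\}\le\tfrac12\big(\cost(\bD)+\cost(\bD')\big),
$$
which gives (a) and the uniqueness in (b).

Suppose the pattern in (b) exists, and let $A(z):=\prod_b(z-b)^{e_b}$. Then $AR$ is a polynomial plus a proper rational function $R'$ whose denominator has degree at most $(L-\deg A)/2$. The numbers $y_0,\ldots,y_{L-1}$ determine the polynomial and the first $L-\deg A$ coefficients of $R'$. The Berlekamp--Massey algorithm \cite{massey} therefore finds $R'$, and the partial fractions of $R$ give the pattern. In general we run this procedure and check its answer.
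\end{proof}

\subsection{Predictors}

A predictor of level $r$ follows an unknown $F\in\cE_r(m)$ without knowing $m$. At time $H$ it holds an approximation $w$ of $F$, declares a number $e$ of erasures, and is told the digit $\Delta=[F-w]_{r+1,H}$. Its purpose is to keep the cost $\max\{e,2\ell(\Delta)-e\}$ at most $2m$. To do so it runs predictors of level $r-1$ for the series $F_b$ in (\ref{eq:split}). It has to guess their digits and may guess wrongly, so it keeps their history.

\begin{defn}
A \emph{state of level $0$} at time $H\ge1$ consists of a series $w$ and the number $e=0$. Initially $H=1$ and $w=0$. Every polynomial $\Delta\in\F_p[t]$ is \emph{admissible}. \emph{Feeding} it replaces $w$ by $w+\lambda_{1,H}(\Delta)$ and $H$ by $H+1$.

A \emph{state of level $r\ge1$} at time $H\ge1$ consists of a series $w$, an integer $e\ge0$ and a list $S_1,\ldots,S_h$. Here $S_g=(S_{g,b})_{b\in\F_p}$ is a family of states of level $r-1$ at time $g$. We write
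$$
u_g:=\sum_bw(S_{g,b})\,E_{r,b}.
$$
Costs \emph{relative to $S_g$} are computed with $e_b=e(S_{g,b})$. Initially $H=h=1$, $w=0$, $e=0$, and $S_1$ consists of initial states. A polynomial $\Delta$ is \emph{admissible} if $v_r(\lambda_{r+1,H}(\Delta))\ge1$. \emph{Feeding} it means running Algorithm 1.
\end{defn}

\begin{algorithm}
\begin{algorithmic}
\STATE {\bf Input:} a state $(w,e,S_1,\ldots,S_h)$ at time $H$, an admissible $\Delta$.
\STATE {\bf Output:} a state at time $H+1$.
\STATE $G:=w+\lambda_{r+1,H}(\Delta)$, \quad $g:=v_r(\lambda_{r+1,H}(\Delta))$, \quad $w\leftarrow G$
\IF{$g<h$}
 \STATE {\bf retreat:} delete $S_{g+1},\ldots,S_h$; \quad $e\leftarrow\max\{e,\,L_{H+1}(g)+1\}$
\ELSIF{$L_{H+1}(h)=e$}
 \IF{$e\le2M$, and a pattern $\bD$ with admissible entries and cost at most $e$ relative to $S_h$ satisfies $\Sigma(\bD)\equiv[G-u_h]_{r,h}\bmod t^e$}
  \STATE {\bf advance:} append $S_{h+1}$, obtained by feeding $\Delta_b$ to a copy of $S_{h,b}$ for each $b$; \quad $w\leftarrow G-\lambda_{r,h}([G-u_{h+1}]_{r,h})$
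 \ELSE
  \STATE {\bf widen:} $e\leftarrow e+1$
 \ENDIF
\ENDIF
\end{algorithmic}
\caption{\small Feeding a digit to a state of level $r\ge1$}
\end{algorithm}

Note that $e$ never decreases, and that $g=\infty$ when $\Delta=0$. We denote by $\bD^{(g)}$ the pattern that produced $S_{g+1}$ from $S_g$. The first lemma holds whether or not the digits fed are correct. It shows in particular that the digits taken in Algorithm 1 are defined.

\begin{lem}\label{le:inv}
When an admissible $\Delta$ is fed at time $H$ to a state of level $r\ge0$, the new series $w'$ satisfies
\begin{equation}\label{eq:feed}
v_{r+1}\big(w'-w-\lambda_{r+1,H}(\Delta)\big)\ge H+1 .
\end{equation}
Every state of level $r\ge1$ reached from the initial one satisfies:
\begin{enumerate}
\item[(a)] $v_r(u_{g+1}-u_g)\ge g$ and $[u_{g+1}-u_g]_{r,g}=\Sigma(\bD^{(g)})$ for $g<h$;
\item[(b)] $v_r(w-u_g)\ge g$ for $g\le h$;
\item[(c)] $L_H(h)<e$;
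\item[(d)] $\cost(\bD^{(g)})\le\min\{e,L_H(g)\}$ relative to $S_g$, for $g<h$.
\end{enumerate}
\end{lem}
\begin{proof}
We use induction on $r$ and then on $H$. Level $0$ is trivial, and so is the initial state, since $L_1(1)=-1$. Part (a) follows from (\ref{eq:mult}) and from (\ref{eq:feed}) at level $r-1$.

In Algorithm 1, part (b) for the old state gives $v_r(G-u_{g'})\ge g'$ for all $g'\le\min\{g,h\}$. Unless the state advances, $w'=G$, so (b) and (\ref{eq:feed}) hold. If it advances, then by (a)
$$
[G-u_{h+1}]_{r,h}=[G-u_h]_{r,h}-\Sigma(\bD)\equiv0\bmod t^{L_{H+1}(h)} .
$$
Lemma \ref{le:compare}(b) now gives (\ref{eq:feed}). By the definition of a digit, $v_r(w'-u_{h+1})\ge h+1$, and together with (a) this gives (b).

A retreat establishes (c) directly. Otherwise $L_{H+1}(h)\le e$ by induction, and in the case of equality either $h$ or $e$ increases. Finally, (d) holds when $S_{g+1}$ is appended, and its right side never decreases.
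\end{proof}

Let $F\in\cE_r(m)$. A state of level $r$ is \emph{true for $F$} if, at every earlier time $H'$, it was fed $[F-w]_{r+1,H'}$, with $w$ its series at that time. By (\ref{eq:feed}), a true state at time $H$ has
\begin{equation}\label{eq:true}
v_{r+1}(F-w)\ge H,
\end{equation}
so its next digit is defined. For $r\ge1$ this digit is an admissible polynomial by Lemma \ref{le:compare}(a), because $v_r(F)\ge1$ and $v_r(w)=v_r(w-u_1)\ge1$. For $r=0$, both $w$ and the digit are constants.

For a true state of level $r\ge1$, let $g^*$ be the largest $g\le h$ such that $S_{g,b}$ is true for $F_b$ for every $b$. The following lemma is the key to the paper.

\begin{lem}\label{le:key}
Let $F\in\cE_r(m)$ with $m\le M$. A state that is true for $F$ at time $H$ and its next digit $\Delta=[F-w]_{r+1,H}$ satisfy
$$
\max\{e,\ 2\ell(\Delta)-e\}\le2m .
$$
If $r\ge1$, then also $L_H(g^*)<2m$.
\end{lem}
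\begin{proof}
At level $0$ we have $e=0$ and $\ell(\Delta)\le m$. Let $r\ge1$, and assume the lemma at level $r-1$. Initially $e=0$. We suppose that $e\le2m$ at time $H$, prove the other assertions at time $H$, and then show that $e\le2m$ at time $H+1$.

Let $\bD^*$ be the pattern of next digits of the true states $S_{g^*,b}$. By (\ref{eq:split}), (\ref{eq:mult}), (\ref{eq:true}) and the induction hypothesis,
\begin{equation}\label{eq:star}
v_r(F-u_{g^*})\ge g^*,\qquad [F-u_{g^*}]_{r,g^*}=\Sigma(\bD^*),\qquad \cost(\bD^*)\le2m .
\end{equation}
Lemma \ref{le:inv}(b) then gives $v_r(F-w)\ge g^*$. Put $L:=L_H(g^*)$. We claim that
\begin{equation}\label{eq:claim}
L+1\le m+e/2,\qquad\text{and}\qquad L+2\le2m\ \text{ if } g^*<h .
\end{equation}
If $g^*=h$, then $L+1\le e\le m+e/2$ by Lemma \ref{le:inv}(c). If $g^*<h$, then $\bD^{(g^*)}\ne\bD^*$, and parts (a) and (b) of Lemma \ref{le:inv} give
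$$
\Sigma(\bD^*)-\Sigma(\bD^{(g^*)})=[F-u_{g^*+1}]_{r,g^*}=[F-w]_{r,g^*}.
$$
This vanishes modulo $t^L$ by (\ref{eq:true}) and Lemma \ref{le:compare}(a). Lemmas \ref{le:prony}(a) and \ref{le:inv}(d) now yield
$$
2(L+1)\le2m+\min\{e,L\},
$$
which proves (\ref{eq:claim}). In particular $L<2m$.

By Lemma \ref{le:compare}(a), the number $g=v_r(\lambda_{r+1,H}(\Delta))$ is at least $g^*$. If $\Delta\ne0$, Lemma \ref{le:compare}(c) gives $\ell(\Delta)\le L+1\le m+e/2$. So $2\ell(\Delta)-e\le2m$, which is also clear if $\Delta=0$.

Now feed $\Delta$. In a retreat we have $g^*\le g<h$, so $L_{H+1}(g)+1\le L+2\le2m$, and the new $e$ is at most $2m$. It remains to show that the state does not widen when $g\ge h$ and $L_{H+1}(h)=e=2m$. In that case $g^*=h$, since otherwise $e=L_H(h)+1\le L\le2m-2$. We have $v_r(F-G)\ge h$ and $v_{r+1}(F-G)\ge H+1$, so $[F-G]_{r,h}\equiv0\bmod t^e$ by Lemma \ref{le:compare}(a). By (\ref{eq:star}), $\Sigma(\bD^*)\equiv[G-u_h]_{r,h}\bmod t^e$ and $\cost(\bD^*)\le e\le2M$. The entries of $\bD^*$ are admissible. Hence the state advances.
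\end{proof}

\subsection{The decoder}

Combining Lemma \ref{le:key} with Reed--Solomon decoding, we obtain

\begin{thm}\label{th:padic}
Let $J\subset\F_p$ with $|J|\ge2dM+2s$, let $B\ge1$, and let $F\in\cE_d(M)$ have coefficients $c_k$. Suppose the values $F(\hat j)$, $j\in J$, are given modulo $\gamma^{B+(d+1)M}$, with at most $s$ of them wrong. Then a deterministic algorithm lists all nonzero residues $c_k\bmod\gamma^B$, with their frequencies $k$, in time polynomial in $p$ and $B$.
\end{thm}
\begin{proof}
\emph{Feeding the predictors.} Write $F=\sum F_bE_{d,b}$. Suppose we hold states $S_b$ of level $d-1$ at time $h$, true for $F_b$. At $h=1$ these are the initial states. Put $u:=\sum w(S_b)E_{d,b}$, $R:=F-u$ and $\beta:=\lceil h/d\rceil+2M$. Since $v_d(R)\ge h$, the coefficient of $x^n$ in $R$ has valuation at least $(h+n)/d$. Thus $R\bmod\gamma^\beta$ is a polynomial of degree less than $2dM$.

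We know the values $R(\hat j)=F(\hat j)-u(\hat j)$ modulo $\gamma^\beta$, apart from $s$ errors. Write $R\equiv\sum_{a<\beta}\gamma^aR_a$, where the coefficients of $R_a$ are of the form $\hat y$. Once $R_0,\ldots,R_{a-1}$ are known, subtract their contribution, divide by $\gamma^a$ and reduce modulo $\gamma$, using $0$ where the division is impossible. This gives the values of $R_a\bmod\gamma$ on $J$ with at most $s$ errors. As $|J|\ge2dM+2s$, Reed--Solomon decoding over $\F_p$ finds $R_a$.

So we know $R\bmod\gamma^\beta$, and hence $[R]_{d,h}\bmod t^{2M}$. By (\ref{eq:mult}), $[R]_{d,h}=\Sigma(\bD)$, where $\bD$ is the pattern of next digits of the $S_b$. Its cost is at most $2M$ by Lemma \ref{le:key}, so Lemma \ref{le:prony}(b) finds it. Feeding it gives true states at time $h+1$. We continue until time $d(B+(d-1)M)$. Throughout, $\beta\le B+(d+1)M$.

\emph{Reading off the coefficients.} Consider a true state of level $r\ge1$ at time $H=(r+1)(B+rM)$, and put $g:=r(B+(r-1)M)$. By Lemma \ref{le:key},
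$$
L_H(g)=(r+1)M\ge2M>L_H(g^*).
$$
So $g<g^*$, and $S_g$ consists of true states of level $r-1$ at time $g$. Descending from $r=d-1$, we reach for each $k$ a state of level $0$ at time $B$ that is true for $c_k$. It has $w\equiv c_k\bmod\gamma^B$.

\emph{Running time.} All times that occur are at most $d(B+dM)$, and $d,M\le p$. Only the first $2M$ coefficients of a digit are ever passed to Lemma \ref{le:prony}. We may therefore compute all series modulo $\gamma^{B'}$, with $B':=d(B+dM)+2M$. These series have $v_d\ge0$, so they become polynomials of degree less than $dB'$. The constants $\gamma$, $\hat a$ and the coefficients of $E$ can be computed to this precision in polynomial time. States are stored once and shared through pointers.

It remains to count the recursive calls, including those on states that are not true. Call a state \emph{idle} if it has been fed only zeros. An idle state has $w=0$ and $e=0$, and its list contains only idle states. It depends only on its level and time, so idle states can be tabulated. Suppose a nonzero digit is fed to a state of level $r\ge1$ with $e=0$. Then $L_H(g)\ge0>L_H(h)$ by Lemmas \ref{le:compare}(c) and \ref{le:inv}(c). The state retreats, makes no recursive call, and acquires $e>0$. Hence states of level $r\ge1$ with $e=0$ are idle, and only calls on states with $e\ge1$ need recursion.

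A call recurses only when it advances. In that case
$$
\sum_be(S_{h,b})\le\cost(\bD)\le e,
$$
where all values of $e$ are taken before the call. At the top, $\sum_be(S_b)\le2M$. So one step at the top causes at most $2M$ calls with $e\ge1$ on each level, and each of them makes at most $p$ calls. In reading off the coefficients we skip idle states, which leaves at most $M$ true states on each level.
\end{proof}

\section{Complex coefficients}

In this section $J\subset\F_p$ has $N\ge2dM+2s$ elements.

\subsection{Exact and approximate samples}

We first treat exact data in the cyclotomic field, represented in the basis $1,\zeta,\ldots,\zeta^{p-2}$.

\begin{lem}\label{le:exact}
\begin{enumerate}
\item[(a)] Any $M$ columns of $\mathcal F_X$, restricted to any $N-s$ rows in $J$, are linearly independent over $\C$.
\item[(b)] Suppose $z\in\Z[\zeta]^J$ differs in at most $s$ places from the samples of some $f\in\Pi_q^d(M)$ with coefficients in $\Q(\zeta)$. Then $f$ can be computed exactly, in time polynomial in $p$ and the bit length of $z$.
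\end{enumerate}
\end{lem}
\begin{proof}
(a) A dependence over $\C$ gives one with coefficients $c_k\in(\zeta-1)\Z[\zeta]\subset\gamma\cO$. The zero data are then a valid input to Theorem \ref{th:padic} both for these coefficients and for $F=0$. So $c_k\equiv0\bmod\gamma^B$ for every $B$, and all $c_k$ vanish.

(b) Let $Z\ge1$ bound the absolute values of all conjugates of all $z_j$. By (a) and Cramer's rule, each $c_k$ and each error $z_j-f(x_j)$ is, up to sign, a quotient of two minors of the matrix formed by $z$ and the columns indexed by $T$. A nonzero minor $\alpha$ lies in $\Z[\zeta]$ and satisfies
$$
1\le p^{v(\alpha)}\le|\operatorname{Norm}(\alpha)|\le(p!\,Z)^{p-1}.
$$
So nonzero coefficients and nonzero errors have $|v|\le B_0:=\lceil(p-1)\log_p(p!\,Z)\rceil$. Apply Theorem \ref{th:padic} to $\gamma^{B_0+1}z$ with $B=2B_0+2$. This gives all coefficients, and hence all errors, modulo $\gamma^{B_0+1}\cO$. It therefore identifies $T$ and the wrong samples. Solving a linear system over $\Q(\zeta)$ on the remaining rows gives $f$.
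\end{proof}

Next we round complex data to cyclotomic data in a way that preserves every linear relation of small height. This adapts an idea of Frank and Tardos \cite{ft} to $\Q(\zeta)$. Put $\kappa:=(p-1)/2$ and $C:=2^{p^2}$, so that $p!\le C$. Let $\sigma_1=\mathrm{id},\sigma_2,\ldots,\sigma_\kappa$ be the embeddings of $\Q(\zeta)$ into $\C$, one from each conjugate pair. Recall that
\begin{equation}\label{eq:norm}
\prod_{l=1}^\kappa|\sigma_l\alpha|\ge1\qquad\text{for }0\ne\alpha\in\Z[\zeta].
\end{equation}

\begin{lem}\label{le:round}
Given $y\in\Q(i)^J$ and an integer $a\ge3p^2$, one can compute $0\ne Q\in\Z[\zeta]$ and $z\in\Z[\zeta]^J$ with the following properties, in time polynomial in $a$ and the bit length of $y$. Let $y^*\in\C^J$ be any vector with $\|y-y^*\|_\infty\le2^{-p^2a}$. Then
\begin{enumerate}
\item[(a)] $\|z/Q-y^*\|_\infty\le2(C2^{-a})^\kappa$;
\item[(b)] if $\mu\in\Z[\zeta]^J$ has $\sum_j|\sigma_l\mu_j|\le C$ for all $l$, and $\sum_j\mu_jy_j^*=0$, then $\sum_j\mu_jz_j=0$.
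\end{enumerate}
\end{lem}
\begin{proof}
Put $A:=2^{Na}$ and $\eta:=A^{1-\kappa}2^{-\kappa a}$. Map $(Q,z)\in\Z[\zeta]^{N+1}$ to the vector with complex coordinates
$$
\frac{\sigma_lQ}A\quad(1\le l\le\kappa),\qquad
\frac{\sigma_lz_j}A\quad(2\le l\le\kappa,\ j\in J),\qquad
\frac{z_j-Qy_j}\eta\quad(j\in J).
$$
The image is a lattice of real dimension $n=2\kappa(N+1)<p^2$. Since $A^{\kappa+(\kappa-1)N}\eta^N=1$, its covolume equals that of $\Z[\zeta]^{N+1}$ under the $\sigma_l$. This is at most $\kappa^{n/2}$ by Hadamard's inequality. By Minkowski's theorem the lattice has a nonzero vector of length at most $\sqrt{n\kappa}$.

The basis matrix and its inverse have entries of at most exponential size. So rounding the basis to polynomially many bits changes all lengths by a factor of at most $2$. The LLL algorithm \cite{lll} then finds a nonzero vector of length at most $4\cdot2^{(n-1)/2}\sqrt{n\kappa}\le C$. Because $\|y-y^*\|_\infty\le2^{-\kappa(N+1)a}=\eta/A$, this vector satisfies
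$$
|\sigma_lQ|\le CA\quad(l\ge1),\qquad|\sigma_lz_j|\le CA\quad(l\ge2),\qquad|z_j-Qy_j^*|\le2C\eta .
$$
If $Q=0$, then $\prod_l|\sigma_lz_j|\le2(C2^{-a})^\kappa<1$, so $z=0$ by (\ref{eq:norm}), a contradiction. Thus $|Q|\ge(CA)^{1-\kappa}$ by (\ref{eq:norm}), which gives (a).

In (b), the number $\alpha:=\sum\mu_jz_j=\sum\mu_j(z_j-Qy_j^*)$ has $|\alpha|\le2C^2\eta$ and $|\sigma_l\alpha|\le C^2A$ for $l\ge2$. The product of these bounds is $2(C^22^{-a})^\kappa<1$, so $\alpha=0$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{th:main}
Let $p\ge\max\{5,2q+1\}$ be prime, and let $J\subset\F_p$ be any set with
$$
|J|\ \ge\ 2dM+2s .
$$
There is a deterministic algorithm with the following property. Let $f\in\Pi_q^d(M)$ have complex coefficients $c$, and let $P\ge0$ be an integer. Suppose that $y\in\Q(i)^J$ satisfies
$$
|y_j-f(x_j)|\le2^{-p^2(P+3p^2)}\qquad\text{for all but at most $s$ indices }j\in J .
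$$
From $y$ and the parameters $p,d,M,s,J,P$, the algorithm computes $\tilde c$ with
$$
\operatorname{supp}\tilde c\subset\operatorname{supp}c,\qquad\|\tilde c-c\|_\infty\le2^{-P}.
$$
Its running time is bounded by a fixed polynomial in $p$, $P$ and the bit length of $y$. In particular, the support is found exactly if all nonzero $|c_k|$ exceed $2^{-P}$.
\end{thm}
\begin{proof}
Let $J_0$ be the set of accurate samples. Put $y_j^*:=f(x_j)$ on $J_0$ and $y_j^*:=y_j$ elsewhere. The algorithm applies Lemma \ref{le:round} with $a=P+3p^2$.

Let $\Phi$ be the submatrix of $\mathcal F_X$ with rows $J_0$ and columns $T$, and let $m:=|T|$. By Lemma \ref{le:exact}(a), $\Phi$ has rank $m$. So a vector lies in its range exactly when adjoining it to $\Phi$ makes all minors of order $m+1$ vanish. Each such minor is a linear form $\mu$ in the vector, with $\sum_j|\sigma_l\mu_j|\le(m+1)!\le C$. These forms vanish at $y^*$, and hence at $z$. Therefore $z=Q\,\Phi\tilde c$ on $J_0$, for some $\tilde c\in\Q(\zeta)^T$. Lemma \ref{le:exact}(b) computes $Q\tilde c$, and hence $\tilde c$.

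Choose an invertible $m\times m$ submatrix of $\Phi$. By (\ref{eq:norm}), its determinant has absolute value at least $(m!)^{1-\kappa}$. Cramer's rule gives
$$
\|\tilde c-c\|_\infty\le(m!)^\kappa\,\|z/Q-y^*\|_\infty\le2(C^22^{-a})^\kappa\le2^{-P}.\qedhere
$$
\end{proof}

\subsection{Special cases}

\begin{example}
Let $q$ be fixed, so that $d=\log D/\log(2q+1)$. By Bertrand's postulate there is a prime $p\ge\max\{5,2q+1,2dM\}$ of size $O(M\log D)$. From these $p$ Weil points, every $f\in\Pi_q^d(M)$ is reconstructed in time polynomial in $M$, $\log D$ and the precision.
\end{example}

\begin{example}
Let $d=2$ and $p=2q+1$. The columns of $\mathcal F_X$ are the $p^2$ chirps $\zeta^{k_1j+k_2j^2}$. After normalization they form, with the standard basis, a complete set of mutually unbiased bases. Theorem \ref{th:main} separates any $M$ chirps and $s$ spikes with $4M+2s\le p$.

The time-frequency shifts $\zeta^{(j-a)^3+bj}$ of the Alltop sequence become these same chirps, up to scalars, after division by $\zeta^{j^3}$. So in the radar model of \cite{radar}, every scene with at most $p/4$ targets can be identified in polynomial time. Coherence guarantees this for about $\sqrt p/2$ targets.
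\end{example}

\subsection{Related work}

The closest earlier result is Theorem \ref{th:xu}. Its extensions to Chebyshev expansions \cite{xuzhou} and to related point sets \cite{zhouxu} also rest on Weil's estimate. Beyond the square root, the guarantees we know for chirp matrices concern random supports \cite{chj,bmw}, or the special subset of columns chosen by Bourgain et al.\ \cite{erip}. K\"ummerle and Mixon \cite{km} recently obtained RIP of order $N^{2/3-o(1)}$ for a different explicit matrix with $N$ rows. Those results tolerate much more noise than Theorem \ref{th:main}, which in turn covers every support in the whole matrix, at linear sparsity.

If the sampling points may be chosen freely, other methods apply. Prony's method needs only $2M$ points in a suitable progression, as in \cite{bt}. Cheraghchi and Indyk \cite{ci} obtain stable recovery from nearly linearly many explicit samples for the Walsh--Hadamard transform. Both rely on additive structure in the sampling set, which the Weil points lack when $d\ge2$. Uniqueness alone would not give a decoder either, since sparse approximation is NP-hard for general matrices \cite{natarajan}.

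Reduction modulo $1-\zeta$ is the classical route to Chebotar\"ev's theorem on the minors of the Fourier matrix, see \cite{tao}. Li \cite{li} recently proved a sharp support uncertainty principle for mutually unbiased bases, which concerns the transpose of the chirp matrix. The series in Lemma \ref{le:dwork} is Dwork's. The way a predictor enlarges $e$ after a wrong guess is modelled on Massey's shift-register synthesis \cite{massey}. What is added here is the nesting of such decoders across the $d$ discs, together with the invariant of Lemma \ref{le:key}.

\section{Optimality and RIP}

We first show that the number of samples in Theorem \ref{th:main} cannot in general be lowered by $d$, whatever the decoder.

\begin{thm}\label{th:lower}
Suppose that $d\ge2$ divides $p-1$, that $q\ge M$, and that $N:=2dM+2s-d\le p$. Then there are a set $J$ of size $N$, distinct $f_1,f_2\in\Pi_q^d(M)$, and a vector $y\in\C^J$ that differs from the samples of each of $f_1,f_2$ in at most $s$ places.
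\end{thm}
\begin{proof}
We have $2M-1\le(p-1)/d$, so there is a set $U$ of $2M-1$ nonzero $d$th powers in $\F_p$. The function
$$
f(\xi_1,\ldots,\xi_d):=\exp(-2\pi iM\xi_d)\prod_{a\in U}\big(\exp(2\pi i\xi_d)-\zeta^a\big)
$$
is a nonzero element of $\Pi_q^d(2M)$. It vanishes at the $d(2M-1)$ points $x_j$ with $j^d\in U$. Write $f=f_1-f_2$ with $f_1,f_2\in\Pi_q^d(M)$, and add any $2s$ further points. Let $y$ follow $f_2$ on $s$ of the added points and $f_1$ everywhere else.
\end{proof}

Next we show that the need for high precision comes from the matrix. The example is a discrete Gaussian, which Bandeira, Lewis and Mixon \cite{blm} used in the same way for spikes and sines.

\begin{thm}\label{th:unstable}
Let $d\ge2$, let $A$ be an integer with $2\sqrt p\le A\le q$, and put $\theta:=\exp(-\pi A^2/(5p))$. There is $f\in\Pi_q^d(4A+2)$ with
$$
\|c\|_1=1,\qquad\max_j|f(x_j)|\le2\theta .
$$
If $p=2q+1$, then BP does not recover this $f$ from its values on $X$.
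\end{thm}
\begin{proof}
For $\operatorname{Re}\tau>0$, Poisson summation gives
$$
\sqrt p\sum_{n\equiv j\ (p)}\exp(-\pi\tau n^2/p)=\tau^{-1/2}\sum_{a\in\Z}\exp\big(-\pi a^2/(p\tau)\big)\zeta^{aj}.
$$
Changing $\tau$ from $1$ to $1+2i$ multiplies the left side by $\zeta^{-j^2}$. So, with $\tau=1+2i$,
$$
\sum_{a\in\Z}\exp(-\pi a^2/p)\,\zeta^{aj}-\tau^{-1/2}\sum_{a\in\Z}\exp\big(-\pi a^2/(p\tau)\big)\zeta^{aj+j^2}=0\qquad(j\in\F_p).
$$
The coefficients of the first sum add up to at least $\sqrt p$, by the case $j=0$, $\tau=1$ of the summation formula. Since $\operatorname{Re}(1/\tau)=1/5$, the terms with $|a|>A$ in the two sums have total absolute value at most
$$
4\int_A^\infty\exp\big(-\pi t^2/(5p)\big)\,dt\le\frac{10p}{\pi A}\,\theta\le1.6\sqrt p\,\theta\le0.13\sqrt p .
$$
The terms with $|a|\le A$ therefore have total absolute value at least $0.87\sqrt p$. Let $f$ consist of these terms, with frequencies $(a,0,0,\ldots,0)$ and $(a,1,0,\ldots,0)$, normalized so that $\|c\|_1=1$. On $X$ it equals minus the sum of the remaining terms, whose coefficients now have $\ell_1$ norm at most $2\theta$.

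If $p=2q+1$, reduce the remaining frequencies modulo $p$. This gives an element of $\Pi_q^d$ with the same samples as $f$ and with coefficient norm at most $2\theta<1$.
\end{proof}

Taking $A=\lceil2\sqrt p\rceil$, we see that for large $p=2q+1$, BP fails at sparsity at most $8\sqrt p+6$. In this case the quadratic dependence on $M$ in Theorem \ref{th:xu} is sharp for BP. When $M$ and $q$ are proportional to $p$, every decoder needs $\Omega(p)$ accurate bits per sample. We have not tried to optimize the polynomial precision in Theorem \ref{th:main}.

\begin{remark}
It is asked in \cite{xu} whether the RIP estimate of \cite{erip} extends to $\mathcal F_X$. The vector in Theorem \ref{th:unstable} satisfies $\|\mathcal F_Xc\|_2/\sqrt p\le2\theta\sqrt{4A+2}\,\|c\|_2$. So for $d\ge2$, fixed $\varepsilon>0$, $q\ge p^{1/2+\varepsilon}$ and large $p$, the full matrix has no RIP of order $p^{1/2+\varepsilon}$ with a fixed constant less than $1$. This says nothing about subsets of columns, or about small $q$, where stable recovery beyond the square root remains open.

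In the $p$-adic absolute value, on the other hand, $\mathcal F_X$ is a restricted isometry of nearly linear order. Let $2dM\le p$, and let $c\ne0$ be an $M$-sparse vector over $\Q_p(\zeta)$, scaled so that $\min_kv(c_k)=1$. By Theorem \ref{th:padic} with $B=2$, some sample has valuation at most $1+(d+1)M$. Hence
$$
p^{-(d+1)M/(p-1)}\max_k|c_k|_p\ \le\ \max_j|(\mathcal F_Xc)_j|_p\ \le\ \max_k|c_k|_p ,
$$
and the factor on the left tends to $1$ whenever $M=o(p/(d\log p))$.
\end{remark}

\end{document}
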